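# SHARP NORM INEQUALITIES FOR ISOTONIZED CAUCHY MEAN VALUE FUNCTIONS

Claude

*Autonomous unpublished manuscript*

Robertson and Wright (1974) showed that isotonizing a Cauchy mean value function $M$ on a finite partially ordered set does not increase the $L_\infty$ distance to any isotone function. Suppose $M$ is defined and has the mean value property for arbitrary nonnegative weights, as do means, quantiles, expectiles and midranges. We show that an additive error inequality with a bowl-shaped loss holds for all weights as soon as it holds for weights carried by one point or by two comparable points. For each $1\le p\le\infty$ this gives the best constant, uniform in the weights and possibly infinite, in the $L_p$ version of their theorem. For $M$ defined only on sets, we determine all the losses which are reduced by every $M$; on a linear order they include total variation. We also answer a question of Robertson and Wright: the isotonized function is a least squares isotonic regression with positive weights if the mean value property is strict, and it is always a limit of such regressions.

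*AMS subject classifications.* Primary 62G05; Secondary 26E60, 41A29.

*Key words and phrases.* Cauchy mean value functions, isotonic estimation, partial orders, best constants, medians, expectiles.

---

Let $S$ be a set of $k$ points with a partial order $\ll$. A subset is an *upper layer* if it contains every point above any of its members. We write $\mathscr L$ for the family of upper layers, $L$ and $L'$ for its members, and $R(\mathscr L)$ for the isotone real functions on $S$. A real function $M$ on the nonempty subsets of $S$ is a *Cauchy mean value function* if $M(A+B)$ lies weakly between $M(A)$ and $M(B)$ for disjoint $A$ and $B$. Its raw and isotonized versions are

$$\alpha(s)=M(\{s\}),\qquad \hat\alpha(s)=\max_{L\ni s}\,\min_{L'\not\ni s}M(L-L').$$

The function $\hat\alpha$ is isotone, and Theorem 1 of Robertson and Wright (1974) states that

$$\max_S|\hat\alpha-\theta|\le\max_S|\alpha-\theta|\qquad\text{for all }\theta\in R(\mathscr L).\tag{1}$$

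In estimation problems $M(A)$ is computed from a weighted mixture of the samples taken at the points of $A$, and the weights may be varied. Accordingly, a *weighted mean value function* is a real function $M$ of the nonzero vectors $w\in[0,\infty)^S$ such that $M(aw)=M(w)$ for $a>0$ and $M(w+w')$ lies weakly between $M(w)$ and $M(w')$. No continuity or equivariance is assumed. Here $\alpha(s)=M(\delta_s)$, where $\delta_s$ is the unit mass at $s$.

For each $w$, the set function $M_w(A)=M(w1_A)$ is a Cauchy mean value function on the support of $w$. Its isotonized version, for the induced order, is denoted by $\hat\alpha_w$. Sums and norms involving $w$ are taken over this support, with $\|f\|_{p,w}=(\sum w|f|^p)^{1/p}$ and $\|f\|_{\infty,w}=\max|f|$.

Theorems 1 and 2 concern weighted functions, and Theorem 2 is the sharp $L_p$ form of (1). Theorems 3 and 4 need only a set function. We begin with a description of the level sets of $\hat\alpha$. It is essentially contained in the minimum lower sets algorithm of Robertson and Wright (1980); see also Jordan, Mühlemann and Ziegel (2022). A proof is included because the non-strict case needs care. A subset $A$ of $B$ is called a *lower* (*upper*) *subset* of $B$ if it contains every point of $B$ below (above) any of its members.

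**LEMMA.** *Let $M$ be a Cauchy mean value function and $B=\{\hat\alpha=c\}$. Then $M(A)\ge c$ for each nonempty lower subset $A$ of $B$, and $M(A)\le c$ for each nonempty upper subset.*

PROOF. Let $I$ be either $[c,\infty)$ or $(c,\infty)$. Call a nonempty set *high* if $M$ maps it into $I$, and *low* otherwise. Each class is closed under disjoint unions. Call $L$ *good* if every nonempty $L-L'$ is high. Since
$$(L_1\cup L_2)-L'=(L_1-L')+(L_2-(L'\cup L_1)),$$
there is a largest good layer $U$, possibly empty.

Every nonempty $L-U$ is low. For otherwise choose a minimal $L\supsetneq U$ with $L-U$ high. Given $L'$, put $L''=(L'\cup U)\cap L$, so that $L-L'=(U-L')+(L-L'')$. The first part is high or empty. So is the second: this is clear if $L''$ is $U$ or $L$, and in the remaining case $L''-U$ is low while $L-U$ is high. Thus $L$ is good, contrary to the choice of $U$.

Taking $L=U$ in the definition of $\hat\alpha(s)$ when $s\in U$, and $L'=U$ when $s\notin U$, we find that $U=\{\hat\alpha\in I\}$. A lower subset of $B$ has the form $\{\hat\alpha\ge c\}-L'$, and an upper subset has the form $L-\{\hat\alpha>c\}$. The two choices of $I$ now give the two assertions. ∎

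Call $(s,t)$ a *violating pair* if $s\ll t$ and $\alpha(s)>\alpha(t)$. For such a pair, a weighted function $M$ and $0<\lambda<1$, put
$$m=m_{st}(\lambda)=M(\lambda\delta_s+(1-\lambda)\delta_t).$$
The next theorem says that these numbers decide an additive inequality on the whole partial order.

**THEOREM 1.** *Let $M$ be a weighted mean value function and $\theta\in R(\mathscr L)$. For each $s$ let $G_s$ be a real function which is nonincreasing on $(-\infty,\theta(s)]$ and nondecreasing on $[\theta(s),\infty)$. Then*
$$\sum_s w(s)\,G_s(\hat\alpha_w(s))\le0\qquad\text{for every }w\tag{2}$$
*if and only if*

(i) *$G_s(\alpha(s))\le0$ for every $s$, and*

(ii) *$\lambda G_s(m)+(1-\lambda)G_t(m)\le0$ for every violating pair $(s,t)$ and every $0<\lambda<1$.*

PROOF. Conditions (i) and (ii) are the cases $w=\delta_s$ and $w=\lambda\delta_s+(1-\lambda)\delta_t$ of (2).

Conversely, assume them, fix $w$, and discard the points of weight zero. Let $B=\{\hat\alpha_w=c\}$ be a level set, and let $D$ be a lower subset of $B$ on which $\theta\le c$. We shall prove that
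$$\sum_{s\in D}w(s)G_s(c)\le0.\tag{3}$$
The hypotheses and the conclusion of the Lemma are preserved when the order is reversed and $M,\theta,c,G_s(x)$ are replaced by $-M,-\theta,-c,G_s(-x)$. So the same argument will give (3) for an upper subset of $B$ on which $\theta\ge c$. Adding the inequalities for $B\cap\{\theta\le c\}$ and $B\cap\{\theta>c\}$ over all $c$ then yields (2).

Suppose (3) is false. Put
$$P=\{s\in D:\alpha(s)\ge c\},\qquad Q=\{t\in D:\alpha(t)<c,\ G_t(c)>0\}.$$
For $s\in P$ we have $G_s(c)\le G_s(\alpha(s))\le0$. Hence, for a small $\varepsilon>0$, the positive masses
$$b(s)=w(s)(\varepsilon-G_s(c))\quad(s\in P),\qquad d(t)=w(t)G_t(c)\quad(t\in Q)$$
have totals $b(P)<d(Q)$.

For nonempty $T\subset Q$, let $T^-$ consist of the points of $D$ which lie below or at a point of $T$, and let $\Gamma(T)=T^-\cap P$. Since $T^-$ is a lower subset of $B$, the Lemma gives
$$M_w(T^-)\ge c.\tag{4}$$
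In particular $\Gamma(T)$ is nonempty. Choose $T$ to minimize $\rho=b(\Gamma(T))/d(T)$. Then $0<\rho<1$, and $\rho\,d(T')\le b(\Gamma(T'))$ for all nonempty $T'\subset T$, with equality for $T'=T$.

These are the conditions of the supply-demand theorem (Gale (1957)). It provides numbers $f(s,t)\ge0$, indexed by $s\in\Gamma(T)$ and $t\in T$ and vanishing unless $s\ll t$, such that
$$\sum_s f(s,t)=\rho\,d(t),\qquad \sum_t f(s,t)\le b(s).$$
The totals agree, so the last inequalities are equalities. Whenever $f(s,t)>0$, define
$$v_{st}=x\delta_s+y\delta_t,\qquad x=\frac{f(s,t)}{\varepsilon-G_s(c)},\qquad y=\frac{f(s,t)}{\rho\,G_t(c)}.$$
The vectors $v_{st}$ add up to $w1_{\Gamma(T)\cup T}$. Each of these pairs $(s,t)$ is violating, and
$$xG_s(c)+yG_t(c)>f(s,t)(\rho^{-1}-1)>0.$$
Both $G_s$ and $G_t$ are nondecreasing on $[c,\infty)$, so (ii) forces $M(v_{st})<c$. At the remaining points of $T^-$ we have $\alpha<c$. Thus $w1_{T^-}$ is a sum of vectors at each of which $M<c$. This contradicts (4). ∎

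For a violating pair, define $q=q_{st}(\lambda)\in[0,1]$ by $m=q\alpha(s)+(1-q)\alpha(t)$. Thus $q$ is the weight which $M$ actually gives to $s$ when its nominal weight is $\lambda$. With $1/p+1/r=1$, let

$$K_p=\sup\left[\lambda\Big(\frac q\lambda\Big)^r+(1-\lambda)\Big(\frac{1-q}{1-\lambda}\Big)^r\right]^{1/r},\tag{5}$$

the supremum being over all violating pairs and all $0<\lambda<1$. For $p=1$ the expression is read as the larger of the two ratios. If there is no violating pair, put $K_p=1$. Always $K_p\ge1$ and $K_\infty=1$.

**THEOREM 2.** *Let $M$ be a weighted mean value function and $1\le p\le\infty$. If $K_p<\infty$, then*
$$\|\hat\alpha_w-\theta\|_{p,w}\le K_p\,\|\alpha-\theta\|_{p,w}\qquad\text{for all }w\text{ and all }\theta\in R(\mathscr L).\tag{6}$$
*Whether or not $K_p$ is finite, (6) is false with any smaller constant, even if $\theta$ is restricted to constant functions. If $K_1<\infty$, then for every convex $\Phi\ge0$ with $\Phi(0)=0$, every $w$ and every $\theta\in R(\mathscr L)$,*
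$$\sum w\,\Phi(\hat\alpha_w-\theta)\le K_1\sum w\,\Phi(\alpha-\theta).\tag{7}$$

PROOF. Let $\Phi$ be as stated. Suppose that $1\le K<\infty$ and that, for all violating pairs, all $\lambda$ and all real $u$,
$$\Phi(m-u)\le K\big[\lambda\Phi(\alpha(s)-u)+(1-\lambda)\Phi(\alpha(t)-u)\big].\tag{8}$$
We apply Theorem 1 to $G_s(x)=\Phi(x-\theta(s))-K\Phi(\alpha(s)-\theta(s))$. Condition (i) is clear. To check (ii), put
$$g(u)=\Phi(m-u)-K\Phi(\alpha(s)-u),\qquad h(u)=\Phi(m-u)-K\Phi(\alpha(t)-u).$$
Since $\Phi$ is convex with its minimum at $0$, $K\ge1$ and $\alpha(t)\le m\le\alpha(s)$, the function $g$ is nondecreasing on $(-\infty,m]$ and $h$ is nonincreasing on $[m,\infty)$. If $u$ is the point of $[\theta(s),\theta(t)]$ nearest to $m$, it follows that
$$\lambda g(\theta(s))+(1-\lambda)h(\theta(t))\le\lambda g(u)+(1-\lambda)h(u)\le0,$$
the last step by (8). This is (ii). Hence $\sum w\Phi(\hat\alpha_w-\theta)\le K\sum w\Phi(\alpha-\theta)$.

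Now
$$m-u=\lambda\,\frac q\lambda\,(\alpha(s)-u)+(1-\lambda)\,\frac{1-q}{1-\lambda}\,(\alpha(t)-u).\tag{9}$$
For $p<\infty$, Hölder's inequality gives (8) with $\Phi(x)=|x|^p$ and $K=K_p^p$. Jensen's inequality gives (8) for general $\Phi$ with $K=K_1$. This proves (6) for finite $p$, and (7). The case $p=\infty$ is (1), which will also follow from Theorem 3.

For sharpness, $w=\delta_s$ shows that no constant below $1$ is possible. Next take $w=\lambda\delta_s+(1-\lambda)\delta_t$ and $\theta\equiv u$. The left side of (6) is $|m-u|$, and (9) is a linear form in the vector $(\alpha(s)-u,\alpha(t)-u)$. As $u$ varies, the scalar multiples of this vector are dense in the plane. The supremum of the ratio of the two norms is therefore the dual norm of the form, which is the expression in (5). ∎

The constant $K_p$ is computed from the data and does not involve $\theta$. It is best possible uniformly in $w$; a particular $w$ may admit a smaller one.

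For the mean we have $q=\lambda$, and (6) and (7) reduce to the known inequalities for least squares isotonic regression (Brunk (1965); Robertson, Wright and Dykstra (1988), Chapter 1). Malmgren (1972), as reported by Robertson and Wright (1974), observed that the $L_1$ inequality with constant $1$ fails for medians. By (5) and the strict form of Jensen's inequality, such failure is the rule: for finite $p$, $K_p=1$ only if $M$ pools every violating pair by its weighted mean. Mazzone and Zó (2009) bound the size of best approximants given $\sigma$-lattices by maximal inequalities. We have not found best constants relative to an isotone target in that literature.

Reductions to two points have precedents in other settings. Chernozhukov, Fernández-Val and Galichon (2009) use one to show that rearrangement reduces $L_p$ error. Weber (2006) uses two-point distributions to describe risk measures whose acceptance and rejection sets are convex under mixing.

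We return to set functions, and ask which losses, additive or not, can replace the maximum in (1) for every $M$. Say that $v$ *covers* $u$ if $u\ll v$, $u\ne v$, and no point lies strictly between them. An *elementary step* on a function $e$ on $S$ selects such a pair with $e(u)>e(v)$, and replaces one of these two values by a number in $[e(v),e(u)]$.

**THEOREM 3.** *For every Cauchy mean value function and every $\theta\in R(\mathscr L)$, the error $\hat\alpha-\theta$ is obtained from $\alpha-\theta$ by at most $k$ elementary steps. An arbitrary function $N:\mathbb R^S\to\mathbb R$ satisfies*
$$N(\hat\alpha-\theta)\le N(\alpha-\theta)$$
*for all Cauchy mean value functions and all $\theta\in R(\mathscr L)$ if and only if no elementary step increases $N$.*

PROOF. Let $x$ agree at each point with either $\alpha$ or $\hat\alpha$; initially $x=\alpha$. Suppose $x(s)>\hat\alpha(s)=c$. The Lemma, applied to the points of $\{\hat\alpha=c\}$ above or at $s$, shows that one of them, say $t$, has $\alpha(t)\le c$. Hence $x(t)\le c$. A chain of covers from $s$ to $t$ stays in $\{\hat\alpha=c\}$, and it contains consecutive points $u\ll v$ with $x(u)>c\ge x(v)$. Since
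$$x(u)-\theta(u)>c-\theta(u)\ge x(v)-\theta(v),$$
replacing $x(u)$ by $c$ is an elementary step on $x-\theta$. The case $x(s)<\hat\alpha(s)$ is symmetric. Each step removes one point of disagreement between $x$ and $\hat\alpha$. This proves the first assertion and the sufficiency of the condition.

For necessity, let $v$ cover $u$, let $e(u)>e(v)$, and let $0\le\eta\le e(u)-e(v)$. List $S$ compatibly with $\ll$ so that $v$ immediately follows $u$; this can be done by listing the other predecessors of $v$ first. Let $\theta$ increase along the list by increments exceeding $\max e-\min e$, except that $\theta(v)-\theta(u)=\eta$. Put $\alpha=\theta+e$. Then $\alpha(u)\ge\alpha(v)$, and no pair other than $(u,v)$ can be violating.

If $M(A)=\min_A\alpha$, then $\hat\alpha(s)=\min_{s\ll t}\alpha(t)$, and the only change in the error is that $e(u)$ becomes $e(v)+\eta$. If $M(A)=\max_A\alpha$, then $\hat\alpha(s)=\max_{t\ll s}\alpha(t)$, and the only change is that $e(v)$ becomes $e(u)-\eta$. Thus every elementary step occurs. ∎

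No step increases $\max|e|$, so (1) follows. On a linear order much more follows. There a step inserts an intermediate value between two neighbors and then deletes one of them. Neither operation increases the number of sign changes of $e-a$, for any real $a$. Nor, by convexity, does either increase the $p$-variation
$$\max_{t_0\ll t_1\ll\cdots\ll t_l}\ \sum_j|e(t_j)-e(t_{j-1})|^p,\qquad 1\le p<\infty.$$
Isotonizing therefore never increases any of these quantities for the error. In particular it never increases the total variation of the error.

Theorem 3 also shows why constants are needed in Theorem 2. Suppose the graph of covers is connected and $N$ is a norm which is reduced by every $M$. Since $N(-e)=N(e)$, copying a value to any neighbor does not increase $N$. Spreading a value of largest modulus over $S$ gives $N(e)\ge N(1)\max|e|$. If $N$ is also monotone in $|e|$, it must be a multiple of the $L_\infty$ norm.

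For $\mu>0$ on $S$, let $E_\mu(\alpha\mid\mathscr L)$ be the least squares isotonic regression of $\alpha$ with weights $\mu$. Citing Robertson and Waltman (1968) for linear orders, Robertson and Wright (1974) asked whether $\hat\alpha=E_\mu(\alpha\mid\mathscr L)$ for some such $\mu$ on a partial order. We have not found an answer in the literature.

Call $M$ *strict* if $M(A+B)$ is strictly between $M(A)$ and $M(B)$ whenever these differ. Call $(s,t)$ *linked* if $s\ll t$ and
$$\alpha(s)>\hat\alpha(s)=\hat\alpha(t)>\alpha(t).$$

**THEOREM 4.** *Let $M$ be a Cauchy mean value function. There is a $\mu>0$ with $\hat\alpha=E_\mu(\alpha\mid\mathscr L)$ if and only if every point at which $\alpha\ne\hat\alpha$ belongs to a linked pair. This is so whenever $M$ is strict. In every case there are $\mu_n>0$ with $E_{\mu_n}(\alpha\mid\mathscr L)\to\hat\alpha$.*

PROOF. We use two standard facts (Robertson, Wright and Dykstra (1988), Chapter 1). First, $E_\mu(x\mid\mathscr L)$ is the isotonized version of the $\mu$-mean of $x$; in particular it is nonexpansive in $x$ for the maximum norm. Second, an isotone $\beta$ equals $E_\mu(x\mid\mathscr L)$ if $\sum\mu(x-\beta)\theta\le0$ for all $\theta\in R(\mathscr L)$, with equality for $\theta=\beta$.

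Let $M$ be strict and $\alpha(s)>\hat\alpha(s)=c$. The set $A=\{t:s\ll t,\ \hat\alpha(t)=c\}$ has $M(A)\le c$ by the Lemma. If $\alpha\ge c$ throughout $A$, strictness would give $M(A)>c$. So $s$ belongs to a linked pair. The case $\alpha(s)<c$ is symmetric. The condition involves only $\alpha$ and $\hat\alpha$, and every $\mu$-mean is strict, so the condition is also necessary for the existence of $\mu$.

Now take any family of pairs $(s,t)$ with $s\ll t$, $s\ne t$ and $\hat\alpha(s)=\hat\alpha(t)$. Let $\Delta(s)$ be the number of pairs beginning at $s$ minus the number ending at $s$. If $\mu>0$ and $\mu(x-\hat\alpha)=\Delta$, then for isotone $\theta$
$$\sum\mu(x-\hat\alpha)\theta=\sum_{(s,t)}[\theta(s)-\theta(t)]\le0,$$
with equality for $\theta=\hat\alpha$. Hence $\hat\alpha=E_\mu(x\mid\mathscr L)$.

If the condition holds, use the linked pairs. Then $\Delta$ and $\alpha-\hat\alpha$ have the same signs and the same zeros. We may take $x=\alpha$, with $\mu=\Delta/(\alpha-\hat\alpha)$ off the zeros and $\mu=1$ on them.

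In general, use the pairs of distinct points $s\ll t$ with $\alpha(s)\ge\hat\alpha(s)=\hat\alpha(t)\ge\alpha(t)$. By the Lemma, $\Delta$ is nonzero and has the sign of $\alpha-\hat\alpha$ wherever $\alpha\ne\hat\alpha$. Put $\mu_n=\Delta/(\alpha-\hat\alpha)$ there, and $\mu_n=n$ elsewhere. Then $x=\hat\alpha+\Delta/\mu_n$ is within $k/n$ of $\alpha$ at every point. So $E_{\mu_n}(\alpha\mid\mathscr L)$ is within $k/n$ of $\hat\alpha$. ∎

Some condition is needed even on a linear order. For two points with raw values $1,0$ and $M(A)=\min_A\alpha$, the function $\hat\alpha\equiv0$ is not an average with positive weights.

The closest precedent for Theorem 3 is due to Yang and Barber (2019). They proved that unweighted least squares isotonic regression on a linear order contracts a seminorm exactly when averaging two neighbors never increases it. Their criterion extends to all weights and partial orders. Through Theorem 4, with $x=\alpha$ and $y=\theta$, its sufficiency part then applies to every strict $M$.

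**THEOREM 5.** *Let $\mu>0$ and let $N:\mathbb R^S\to\mathbb R$ be convex. Suppose $N$ is never increased when the values at a covering pair are both replaced by their $\mu$-average. Then*
$$N\big(E_\mu(x\mid\mathscr L)-E_\mu(y\mid\mathscr L)\big)\le N(x-y)\qquad\text{for all }x,y.$$
*The converse holds if $N(-e)=N(e)$ for all $e$.*

PROOF. For a partition $\pi$ of $S$ into sets connected by covers, let $P_\pi$ take $\mu$-averages over its members. Averaging a covering pair is an orthogonal projection in $L_2(\mu)$. Cyclic products of finitely many orthogonal projections converge to the projection on the intersection of their ranges (Halperin (1962)). Since $N$ is continuous, it follows that $N(P_\pi e)\le N(e)$.

A connected component of a level set of $E_\mu(z\mid\mathscr L)$ is both an upper and a lower subset of it. By the Lemma, $E_\mu(z\mid\mathscr L)=P_\pi z$ for some $\pi$. On the segment from $y$ to $x$, the continuous map $z\mapsto E_\mu(z\mid\mathscr L)$ therefore agrees piecewise with maps $P_\pi$. Its increment is a convex combination of the vectors $P_\pi(x-y)$, and the inequality follows.

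For the converse, let $v$ cover $u$. Replacing $e$ by $-e$ if necessary, assume $e(u)>e(v)$; the case of equality is trivial. Take $y=\theta$ and $x=\theta+e$, with $\theta$ as in the necessity proof of Theorem 3 and $\eta=0$. The difference of the two regressions is $e$ with the values at $u$ and $v$ averaged. ∎

We close with examples. In the first three, $F_s$ is the empirical distribution of a sample taken at $s$, and $F_w=\sum w(s)F_s/\sum w(s)$.

**EXAMPLE 1.** Let $\psi(0)=0$, and let all difference quotients of $\psi$ lie in $[a,\kappa a]$, where $a>0$. Let $M(w)$ be the root $m$ of $\int\psi(x-m)\,dF_w(x)=0$. For a violating pair, this equation reads
$$\lambda v_s(\alpha(s)-m)=(1-\lambda)v_t(m-\alpha(t))$$
for some $v_s,v_t\in[a,\kappa a]$. The two ratios in (5) are then $v_s/\bar v$ and $v_t/\bar v$, where $\bar v=\lambda v_s+(1-\lambda)v_t$. Averaging the inequality $(v-a)(\kappa a-v)\ge0$ gives Kantorovich's bound
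$$\lambda v_s^2+(1-\lambda)v_t^2\le(1+\kappa)a\bar v-\kappa a^2\le\frac{(1+\kappa)^2}{4\kappa}\,\bar v^2.$$
Hence
$$K_1\le\kappa,\qquad K_2\le\frac{1+\kappa}{2\sqrt\kappa}.$$
For nonrandom $w$, the weighted mean squared error of $\hat\alpha_w$ is thus at most $(1+\kappa)^2/(4\kappa)$ times that of $\alpha$. This holds for any $k$, any order and any dependence among the samples. Mean square consistency is inherited even when $k$ grows so fast that the right side of (1) diverges.

The $\tau$-expectile corresponds to $\psi(x)=\tau x^+-(1-\tau)x^-$, with $0<\tau<1$. With one observation at each point, $v_s=\tau$ and $v_t=1-\tau$. If there is a violating pair, both bounds are therefore exact:
$$K_1=\max\Big(\frac{\tau}{1-\tau},\frac{1-\tau}{\tau}\Big),\qquad K_2=\frac1{2\sqrt{\tau(1-\tau)}}.$$
The first number is familiar as the Wasserstein Lipschitz constant of a single expectile (Bellini, Klar, Müller and Rosazza Gianin (2014)).

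**EXAMPLE 2.** Let $M(w)=\min\{x:F_w(x)\ge\frac12\}$, and let all sample sizes be odd and at most $n$, where $n$ is odd. Each $F_s$ puts mass at least $(n+1)/(2n)$ on each of the closed half-lines ending at $\alpha(s)$. It follows that $q=0$ for $\lambda<1/(n+1)$, and $q=1$ for $1-\lambda<1/(n+1)$. Hence $K_1\le n+1$, and (7) gives
$$\|\hat\alpha_w-\theta\|_{p,w}\le(n+1)^{1/p}\|\alpha-\theta\|_{p,w}.$$

This constant cannot be lowered. Let $s\ll t$, let the sample at $s$ consist of $n$ ones, and let the sample at $t$ consist of $(n+1)/2$ zeros and $(n-1)/2$ ones. For $\lambda>1/(n+1)$ we have $q=1$, and the expression in (5) equals $\lambda^{-1/p}$. This is the exact worst case of the failure which Malmgren noticed, for odd sample sizes.

Theorem 1 gives more, since it does not require convexity. For $x\ge0$ take
$$G_s(y)=1[y-\theta(s)>x]-(n+1)\,1[\alpha(s)-\theta(s)>x].$$
Condition (i) is clear. In (ii), both terms are nonpositive if $\alpha(s)-\theta(s)\le x$, and also if $\lambda<1/(n+1)$, since then $m=\alpha(t)$. Otherwise the sum is at most $1-(n+1)\lambda\le0$. Adding the corresponding inequality for negative errors, we obtain
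$$w\{|\hat\alpha_w-\theta|>x\}\le(n+1)\,w\{|\alpha-\theta|>x\}\qquad\text{for all }x\ge0.$$
For these medians, (1) is the statement that the left side vanishes when the right side does.

**EXAMPLE 3.** Let $M(w)$ be the midrange of $F_w$, with one observation at each point. Then $q=\frac12$ for all $\lambda$. If there is a violating pair, $K_p=\infty$ for every finite $p$. Thus (1) is the only $L_p$ inequality for the midrange which is uniform in the weights, although the conclusions of Theorem 3 still apply.

**EXAMPLE 4.** Theorem 2 says that constant targets control all isotone targets. This depends on allowing the weight of a point to be divided, and it fails if only subsets with fixed weights are tested.

Fix $1\le p<\infty$ and $J\ge1$. On the chain $s_0\ll\cdots\ll s_J$ put $w(s_j)=2^{jp}$, $\alpha(s_0)=1$, and $\alpha(s_j)=-2^{-j}$ for $j\ge1$. Let $M(A)=0$ if $A$ contains $s_0$ and at least one other point. Otherwise let $M(A)$ be the $w$-mean of $\alpha$ over $A$. This is a Cauchy mean value function, and for every $A$ and every real $u$,
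$$w(A)\,|M(A)-u|^p\le2^p\sum_Aw\,|\alpha-u|^p.$$
When $M(A)$ is the mean, this follows from Jensen's inequality. Otherwise let $s_j$ be the last point of $A$. Then $0$ is a convex combination of $\alpha(s_0)$ and $\alpha(s_j)$ with weight at most $2^{-j}$ on the former, so
$$|u|\le2^{-j}\big(|\alpha(s_0)-u|+2^j|\alpha(s_j)-u|\big).$$
The claim follows since $w(A)\le2\cdot2^{jp}$.

On the other hand, $M\ge0$ on initial segments and $M\le0$ on final segments, so $\hat\alpha\equiv0$. For the isotone function $\theta(s_j)=-2^{-j}$, $0\le j\le J$, we have
$$\|\alpha-\theta\|_{p,w}=2,\qquad\|\hat\alpha-\theta\|_{p,w}=(J+1)^{1/p}.$$
The ratio is unbounded in $J$, while the constant for constant targets is at most $2$.
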